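# Asymptotically Optimal Accumulator Precision for Spill-Free Convolution Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

In a quantized convolution layer, the partial sums are much wider than the inputs and weights. Existing mixed precision communication bounds take their width as given. We ask how many bits a partial sum really costs when the output must be exact.

We consider layers with a fixed filter shape, strides dividing the filter sides, and dimensions large relative to a fast memory of $M$ bits. Algorithms may use any arithmetic, but they move whole entries in a data-independent order and never write intermediate results to slow memory. Suppose each output is a sum of $K$ products of $p_I$-bit and $p_F$-bit integers. We show that the optimal communication is, up to a factor $1+o(1)$, the small filter bound of Chen, Demmel, Dinh, Haberle and Holtz at output precision

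$$p_I+p_F+\tfrac12\log_2K\ \ \text{(randomized)},\qquad p_I+p_F+\log_2K-\tfrac14\log_2M\ \ \text{(deterministic)}.$$

Both values are below the width of the result. The randomized algorithm uses ordinary integer arithmetic, while the deterministic one uses unrestricted on-chip computation. For data-dependent access orders, we determine the optimum up to a constant factor.

## 1 Introduction

Data movement accounts for much of the time and energy used by convolutional neural networks (CNNs), and quantization is a standard way to reduce it. Inputs and weights can be cut to a few bits, but an exact sum of $K$ products can be $\log_2K$ bits wider than one product. Accelerators such as GEMMINI [10] therefore keep wide accumulators on chip and write an output only when it is complete. The accumulator width limits the tile size, and the tile size determines the communication.

Chen, Demmel, Dinh, Haberle and Holtz [6] quantified this effect. Refining the asymptotic analysis of [8], they proved lower bounds for every ordering of the direct convolution loops when the input, filter and output have precisions $p_I,p_F,p_O$. For small filters their bound is proportional to $\sqrt{p_Ip_Fp_O}$. The first two precisions come with the data, but the third reflects how an algorithm chooses to represent its unfinished sums. We ask what the right value of $p_O$ is when that choice is free and the result must be exact. Methods such as [7, 13] narrow the accumulators by changing the network. Here the layer must be computed correctly for arbitrary weights and inputs.

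Our first contribution is a pair of lower bounds, for randomized and for deterministic algorithms that have a data-independent access order and never spill intermediate results. They hold for large layers with a fixed filter shape, and they place no restriction on arithmetic or on the encoding of fast memory. Sharp leading constants are known for reorderings of the classical computation [14, 18]. For arbitrary arithmetic, the best earlier bounds we know are the time-space tradeoffs of Abrahamson [1] (see also [3]). These hold only up to constant factors and do not reflect the growth of the sums with $K$.

Our second contribution is a pair of algorithms that attain the bounds, including the leading constant. Both use fewer bits per partial sum than the result can occupy, and randomization provably saves more.

Section 2 gives the model, the results and the main tools. Sections 3 and 4 treat randomized and deterministic algorithms, each with a lower bound followed by its attainability.

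## 2 Preliminaries

### 2.1 CNN and Memory Model

We study the layer of [6],

$$\mathrm{Output}(i_1,i_3,i_4,i_5)=\sum_{i_2,i_6,i_7}\mathrm{Input}(i_1,i_2,\sigma_wi_4+i_6,\sigma_hi_5+i_7)\cdot\mathrm{Filter}(i_2,i_3,i_6,i_7).$$

The indices $i_1,\dots,i_7$ start at $0$ and take $N,c_I,c_O,w_O,h_O,w_F,h_F$ values respectively. We call each term an *update*, $i_2$ a *channel*, and $(i_6,i_7)$ a *tap*. There are $|O|=Nc_Ow_Oh_O$ outputs, each with $K=c_Iw_Fh_F$ updates, so there are $G=K|O|$ updates in all. Input and Filter entries are arbitrary integers of $p_I$ and $p_F$ bits, either unsigned or in two's complement. Sizes are measured in bits, and $\log$ is to base 2. We write

$$p=p_I+p_F+\log K,\qquad \kappa=\frac{w_Fh_F}{\sigma_w\sigma_h}.$$

A *spill-free program* has a state of $M$ bits and performs a sequence of steps of two kinds.

- A *load* reads one whole entry of Input or Filter. The new state is an arbitrary function of the old state and this entry.
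- A *store* writes an arbitrary function of the state to one output, as an integer of $\lceil p\rceil+2$ bits. Each output is stored once and never read.

These functions may depend on the step number, so loop counters are free, as in [6]. The cost $X$ is the worst-case number of bits loaded and stored.

The program is *oblivious* if the kind and address of every step are fixed in advance, and *adaptive* if they may depend on the state. A *deterministic algorithm* is a program that is correct on every input. A *randomized algorithm* is a distribution over programs of cost at most $X$ that, on every input, gets all outputs right with probability at least $1/2$.

This is the branching program model of [1, 4], and a strict form of write avoidance [5]. It covers Winograd, FFT, Strassen and table lookup methods as long as their intermediate data stay in fast memory.

Throughout, the filter shape and strides are fixed, with $\sigma_w\mid w_F$ and $\sigma_h\mid h_F$. Asymptotic notation refers to any sequence of layers, precisions and memory sizes with

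$$p=o(\sqrt M),\qquad c_I=\omega(p\sqrt M),\qquad \min\{c_O,w_O^2,h_O^2\}=\omega(\sqrt M),\qquad G\le K^{O(1)}.\tag{1}$$

Thus the layer is much larger than a tile. Inequalities that depend on (1) are asserted for all sufficiently late terms of the sequence.

### 2.2 Our Results

Define

$$X_0(q)=2G\sqrt{\frac{p_Ip_Fq}{\kappa M}}.$$

The small filter bound of [6, Theorem 2.1] says that every ordering of the updates with $p_O$-bit partial sums moves at least $X_0(p_O)-2M$ bits. Full-width accumulators have $p_O=p+O(1)$. The optimal values are instead

$$p_R=p_I+p_F+\tfrac12\log K,\qquad p_D=p_I+p_F+\log K-\tfrac14\log M.$$

Under (1) we have $p/2\le p_R\le p_D\le p$.

**Theorem 2.1.** *Assume (1). The least cost of a randomized oblivious spill-free algorithm is $(1+o(1))X_0(p_R)$. This is attained with ordinary integer arithmetic and failure probability at most $1/G$, and every failure is a detectable overflow.*

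**Theorem 2.2.** *Assume (1). The least cost of a deterministic oblivious spill-free algorithm, with unrestricted computation in each step, is $(1+o(1))X_0(p_D)$.*

For adaptive algorithms we determine the order of the cost, but not its constant.

**Theorem 2.3.** *Assume (1). Every randomized adaptive spill-free algorithm has cost $\Omega(X_0(p))$.*

For example, a $1\times1$ filter with $N=1$ and $c_I=c_O=w_O^2=h_O^2=n$ gives the integer product of two $n\times n$ matrices. Take entries in $\{0,1\}$ and $M=n^\mu$ with fixed $0<\mu<2$. Abrahamson's bound is then $\Omega(n^3/\sqrt M)$. The costs are as follows, up to factors $1+o(1)$.

| Algorithm | Cost in units of $n^3\sqrt{(\log n)/M}$ |
|---|---|
| Blocking with full-width accumulators | $2$ |
| Best deterministic oblivious | $\sqrt{4-\mu}$ |
| Best randomized oblivious | $\sqrt2$ |

### 2.3 Geometric and Anti-Concentration Inequalities

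We use one inequality from [6, proof of Lemma 3.4]. If a set $V$ of updates touches $n_I,n_F,n_O$ entries of the three arrays, then

$$|V|\le\sqrt{\kappa\,n_In_Fn_O}.\tag{2}$$

Indeed, fixing $\lfloor i_6/\sigma_w\rfloor$ and $\lfloor i_7/\sigma_h\rfloor$ cuts the layer into $\kappa$ matrix products with disjoint Filter entries. Apply the Loomis–Whitney inequality to each and sum by Cauchy–Schwarz.

Our other tools show that unfinished sums are hard to guess. Write $e(t)=\exp(2\pi it)$, and let $\|t\|$ be the distance from $t$ to the nearest integer. Integrals in $\theta$ are over $[-\frac12,\frac12]$ in each coordinate, so $\int e(\theta\cdot Y)\,d\theta=\mathbf 1[Y=0]$ for an integer vector $Y$.

Let $x$ and $y$ be vectors of independent uniform Input and Filter values. Primes on $x,y,u,v$ denote independent copies. Let $u$ have independent coordinates, each a sum of a Poisson(1) number of independent copies of $x_1-x_1'$. Define $v$ from $y$ in the same way. If $\varphi(t)=\mathbb E\,e(tx_1)$, then

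$$\mathbb E\,e(tu_1)=\exp(|\varphi(t)|^2-1)\ge|\varphi(t)|^2=\mathbb E\,e(t(x_1-x_1')).\tag{3}$$

This Poisson replacement is a classical device for concentration functions. We use it because $u$ and $v$ satisfy a correlation inequality of Ginibre type [11, 17]. The passage from linear to bilinear forms below follows Lovett's argument for analytic rank [12].

**Lemma 2.4.** *(a) For a real bilinear form $\Phi$ and functions $|f|,|g|\le1$,*

$$\big|\mathbb E\,f(x)g(y)e(\Phi(x,y))\big|^4\le\mathbb E\,e(\Phi(x-x',y-y'))\le\mathbb E\,e(\Phi(u,v)).$$

*(b) If $Y,Y'$ are vectors of integer bilinear forms in $(u,v)$, then for all $\theta,\theta'$,*

$$0\le\mathbb E\,e(\theta\cdot Y+\theta'\cdot Y')\le\mathbb E[e(\theta\cdot Y)\mid Y'=0].$$

*Hence $0$ is a most likely value of $Y$, and $\Pr[Y=0\mid Y'=0]\ge\Pr[Y=0]$.*

*Proof.* The first inequality in (a) is Cauchy–Schwarz applied twice. For the second, fix $y-y'$ and apply (3) in each coordinate to replace $x-x'$ by $u$. Then fix $u$ and replace $y-y'$ by $v$. Part (a) also gives the nonnegativity in (b).

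Let $\phi(s)=\mathbb E\,e(s\cdot u)$. By (3), $-\ln\phi$ is a nonnegative combination of functions $1-\cos(\text{linear form})$. The inequality $(1-\cos A)(1-\cos B)\ge0$ therefore gives $\phi(s+s')\phi(s-s')\ge\phi(s)^2\phi(s')^2$. By the AM–GM inequality,

$$\mathbb E\cos(2\pi s\cdot u)\cos(2\pi s'\cdot u)=\tfrac12\big(\phi(s+s')+\phi(s-s')\big)\ge\phi(s)\phi(s').$$

The same holds for $v$. Applying this first in $u$ and then in $v$, we get for any real bilinear forms $\Phi,\Phi'$

$$\begin{aligned}\mathbb E\cos2\pi\Phi(u,v)\cos2\pi\Phi'(u,v)&\ge\mathbb E\cos2\pi\Phi(u,v)\cos2\pi\Phi'(u',v)\\&\ge\mathbb E\cos2\pi\Phi(u,v)\cdot\mathbb E\cos2\pi\Phi'(u',v').\end{aligned}$$

Take $\Phi=\theta\cdot Y+\theta'\cdot Y'$ and $\Phi'=\theta''\cdot Y'$, and integrate over $\theta''$. The sine terms in (b) vanish by the symmetry $u\mapsto-u$, so the upper bound follows. Fourier inversion gives the last two statements. ∎

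Call an integer vector $a$ *$(n,\ell,\gamma)$-spread* if, for every $|\theta|\le\frac12$, at least $n$ indices $k$ satisfy

$$\|a_k\theta\|\ge\gamma\min\{1,\ell|\theta|\}.\tag{4}$$

For example, a vector with at least $n$ entries equal to $1$ is $(n,1,1)$-spread. Put $\Lambda=2^{p_I+p_F}\ell$.

Rao and Yehudayoff [16] proved that the inner product of sign vectors stays anti-concentrated on large product sets. The next lemma is a weighted, multi-bit version, proved by adapting their argument.

**Lemma 2.5.** *For each $0<\gamma\le1$ there are $C,\alpha>0$ such that, for every $(n,\ell,\gamma)$-spread vector $a$ and all sets $\mathcal A,\mathcal B$,*

$$\Pr\Big[u\in\mathcal A,\ v\in\mathcal B,\ \sum_ka_ku_kv_k=0\Big]\le\frac{C}{\Lambda\sqrt n}\Pr[u\in\mathcal A]\Pr[v\in\mathcal B]+Ce^{-\alpha n}.$$

*Proof.* We first show that for every real $t$,

$$\Pr\big[\|t(u_1-u_1')\|\ge\tfrac18\min\{1,2^{p_I}\|t\|\}\big]\ge\tfrac1{16},\tag{5}$$

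and likewise for $v$. We may assume $0<t\le\frac12$. Let $d=\min\{\lfloor1/(2t)\rfloor,2^{p_I-1}\}$, so that $\frac14\min\{1,2^{p_I}t\}\le dt\le\frac12$. At least half of the Input values can be split into pairs at distance $d$. For any $x_1'$, each pair has a member $x_1$ with $\|t(x_1-x_1')\|\ge dt/2$. Finally, $u_1-u_1'$ is a sum of a Poisson(2) number of copies of $x_1-x_1'$, and that number is $1$ with probability $2e^{-2}>\frac14$. This proves (5).

We may assume that $\mathcal A$ and $\mathcal B$ have probability at least $e^{-\alpha n}$. Let $\mu$ be the law of $u$ given $u\in\mathcal A$. Let $\mu_k$ be the law of $u_k$ given $u_{<k}$ under $\mu$, and let $\nu$ be its unconditioned law. Call $k$ *near* if $\mu_k$ and $\nu$ are within total variation distance $1/64$.

The affinity $h_k=\sum_s\sqrt{\mu_k(s)\nu(s)}$ is at most $1$, and at most $(1-64^{-2})^{1/2}$ when $k$ is not near. Under $\mu$, each factor $h_k^{-1}\sqrt{\nu(u_k)/\mu_k(u_k)}$ has conditional mean $1$, and $\prod_k\nu(u_k)/\mu_k(u_k)=\Pr[u\in\mathcal A]$. Hence

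$$\mathbb E_\mu\prod_kh_k^{-1}=\Pr[u\in\mathcal A]^{-1/2}.$$

By Markov's inequality, all but at most $n/2$ indices are near, except with $\mu$-probability $e^{(\alpha-\alpha_0)n}$. Here $\alpha_0>0$ is a small absolute constant.

Fix $\theta$ and put $\delta=\min\{1,\Lambda|\theta|\}$. For fixed $v$, define

$$F_k=\mathbb E_\mu\Big[e\Big(\theta\sum_{i>k}a_iu_iv_i\Big)\Bigm|u_{\le k}\Big].$$

View $F_k$ as a function of $u_k$ in $L^2(\mu_k)$. Then $F_{k-1}$ is its inner product with the unit vector $\xi_{v_k}(s)=e(-\theta a_ksv_k)$. Let $\eta_k$ be the squared sine of the angle between these two vectors, with $\eta_k=1$ if $F_k=0$. It depends only on $u_{<k}$ and $v_{\ge k}$, and $|F_{k-1}|^2=(1-\eta_k)\,\mathbb E_\mu[|F_k|^2\mid u_{<k}]$. Iterating gives

$$|F_0|^2=\mathbb E_\mu\prod_k(1-\eta_k).\tag{6}$$

Suppose $k$ is near and satisfies (4). Apply (5) to $v_k-v_k'$, and then to independent samples $s,s'$ from $\mu_k$. With probability at least $1/16$ over $v_k,v_k'$,

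$$\Pr_{s,s'}\big[\|\theta a_k(s-s')(v_k-v_k')\|\ge\gamma\delta/64\big]\ge\tfrac1{16}-\tfrac2{64}=\tfrac1{32}.$$

Since $1-\cos2\pi t\ge8\|t\|^2$, we then have $1-|\langle\xi_{v_k},\xi_{v_k'}\rangle|^2\ge4\lambda\delta^2$, where $\lambda>0$ depends only on $\gamma$. The sine of the angle is a metric on complex lines, so one of $v_k,v_k'$ gives $\eta_k\ge\lambda\delta^2$. Thus $\eta_k\ge\lambda\delta^2$ with probability at least $1/32$ over $v_k$, whatever $v_{>k}$ is.

Now fix a $u$ with at least $n/2$ such indices, and reveal $v$ in decreasing order of index. By the Chernoff bound, $\sum_k\eta_k\ge\lambda\delta^2n/128$ except with probability $e^{-\alpha_0n}$. Conditioning on $v\in\mathcal B$ raises this probability by a factor at most $e^{\alpha n}$. By (6) and Cauchy–Schwarz,

$$\Big|\mathbb E\Big[e\Big(\theta\sum_ka_ku_kv_k\Big)\Bigm|u\in\mathcal A,\ v\in\mathcal B\Big]\Big|^2\le e^{-\lambda\delta^2n/128}+2e^{(\alpha-\alpha_0)n}.$$

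Take square roots, integrate over $\theta$, and choose $\alpha=\min\{\alpha_0/3,\lambda/256\}$. ∎

The correlation inequality extends this from one sum to many sums that share operands.

**Lemma 2.6.** *Consider a set of pairs $c=(r,j)$ in which each $r$ and each $j$ occurs at most $\Delta$ times. Let $Y_c=\sum_ka_{ck}u_{rk}v_{jk}$, with integer coefficients and $\sum_k|a_{ck}|\le K$. Let $\mathcal C$ and $S$ be disjoint subsets, and suppose $(a_{ck})_k$ is $(n,\ell,\gamma)$-spread for every $c\in\mathcal C$. If $n,\ell\le K$ and $8\Delta p\le\alpha n$, with $C,\alpha$ as in Lemma 2.5, then*

$$\Pr[Y_{\mathcal C}=0\mid Y_S=0]\le\rho^{|\mathcal C|},\qquad\rho=\frac{2C}{\Lambda\sqrt n}.$$

*Proof.* By the chain rule we may assume that $\mathcal C$ is a single pair $c=(r,j)$. Let $S_0$ consist of the pairs in $S$ that involve neither $r$ nor $j$. Fix all vectors except $u_r$ and $v_j$. This fixes $Y_{S_0}$, and each remaining equation of $Y_S=0$ involves only $u_r$ or only $v_j$. Applying Lemma 2.5 and averaging gives

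$$\Pr[Y_c=0,\ Y_S=0]\le\tfrac\rho2\Pr[Y_S=0]+Ce^{-\alpha n}\Pr[Y_{S_0}=0].$$

Each $Y_{c'}$ has $\mathbb E|Y_{c'}|\le2^p$, and $0$ is its most likely value. So $\Pr[Y_{c'}=0]\ge2^{-p-4}\ge2^{-3p}$. Since $|S\setminus S_0|\le2\Delta$, Lemma 2.4(b) gives $\Pr[Y_S=0]\ge2^{-6\Delta p}\Pr[Y_{S_0}=0]$. Finally, $e^{-\alpha n}2^{6\Delta p}\le2^{-2p}\le1/(\Lambda\sqrt n)$. ∎

## 3 Randomized Communication Bounds

### 3.1 Derivation of New Bounds

A general program need not contain anything resembling an accumulator. We will define, from its access order alone, which outputs are *live* at a given time. We then show that at most about $M/p_R$ outputs can be live at once, and apply (2).

The lemmas are reused in Section 4, so let $q$ be either $p_R$ or $p_D$. Set

$$m=\frac Mq,\qquad\zeta=\min\Big\{p,\frac{c_I}{p\sqrt M}\Big\}^{1/3},\qquad\Delta=\zeta\sqrt M.$$

By (1), $\zeta\to\infty$, $\Delta p=o(c_I)$ and $|O|/m\to\infty$. Also $X_0(p)\le G^2$, so it suffices to consider programs with at most $G^2$ steps.

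View Output as a matrix with *rows* $r=(i_1,i_4,i_5)$ and *columns* $j=i_3$. Rows and columns are called *lines*. A row *owns* the $c_I$ Input entries that it uses at tap $(0,0)$, and a column owns its $c_I$ Filter entries at that tap. Different lines own disjoint sets of entries.

The first two lemmas follow the method of Borodin and Cook [4] and Abrahamson [1], with anti-concentration in place of matrix rigidity.

**Lemma 3.1.** *There is a constant $0<\eta<\frac12$ such that a uniform Filter has the following property with probability $1-o(1)$. Take any $d\le\Delta$ columns and any set of at least $(1-\eta)c_I$ channels. Let $y_1,\dots,y_d$ be the vectors of entries that these columns own in these channels. Then for uniform $x$, the vector $(\langle x,y_j\rangle)_{j\le d}$ takes no value with probability above $2^{-dp/17}$. The same holds for a uniform Input and its rows.*

*Proof.* Fix the columns and channels, and let

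$$\chi=\Pr_{x,x'}[\langle x-x',y_j\rangle=0\text{ for all }j].$$

Put $s=\lfloor\alpha c_I/(16p)\rfloor\ge\Delta$, with $\alpha$ taken at $\gamma=1$. Let $i$ range over $1,\dots,s$. By Cauchy–Schwarz, Lemma 2.4(a) integrated over frequencies, and Lemma 2.6 with $n=c_I/2$ and $\ell=1$,

$$(\mathbb E\chi^s)^2\le\Pr[\langle x_i-x_i',y_j-y_j'\rangle=0\ \forall i,j]\le\Pr[\langle u_i,v_j\rangle=0\ \forall i,j]\le\rho^{sd}.$$

Here $\rho=O(2^{-p_R})=O(2^{-p/2})$. Markov's inequality gives $\Pr[\chi>\rho^{d/4}]\le\rho^{sd/4}=2^{-\Omega(dc_I)}$.

There are at most $G^d=2^{o(dc_I)}$ choices of columns and at most $(e/\eta)^{\eta c_I}$ choices of channels. For small $\eta$, a union bound over these choices and over $d$ shows that, with probability $1-o(1)$, we always have $\chi\le\rho^{d/4}$. Every value then has probability at most $\sqrt\chi\le2^{-dp/17}$. The proof for rows is symmetric. ∎

Consider a *stretch* of consecutive steps in a run. A line is *heavy* if the stretch stores more than $\Delta$ of its outputs. It is *seen* if the stretch loads more than $\eta c_I$ of the entries it owns. An output stored in the stretch is *regular* if both of its lines are seen and neither is heavy.

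**Lemma 3.2.** *Let a program, possibly adaptive, have at most $G^2$ steps and be correct on at least half of all inputs. Then it has a correct run with the following property. In every stretch that stores $O(m)$ outputs and loads $O(c_I\sqrt{p_Ip_Fm})$ bits, at most $69\kappa m$ stored outputs are not regular. The implied constants may be fixed arbitrarily.*

*Proof.* Call a line *hidden* if it is neither heavy nor seen. Fix a first step, a last step and an initial state, and run this stretch on a uniform input. Condition on a Filter with the property of Lemma 3.1, and on the values loaded. The stores are now determined, and the unloaded Input entries are independent and uniform.

Suppose more than $34\kappa m$ stored outputs lie in hidden rows. More than $34m$ of them share the residues of $i_4$ modulo $w_F/\sigma_w$ and of $i_5$ modulo $h_F/\sigma_h$. Distinct rows with the same residues use disjoint Input entries. Fix every entry except the unloaded ones that these rows own, and apply Lemma 3.1 to each row independently. The stores are all correct with probability at most $2^{-34mp/17}\le2^{-2M}$. The same argument applies to hidden columns.

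There are at most $G^42^M=o(2^{2M})$ choices of first step, last step and state. So on some correct run, every stretch stores at most $68\kappa m$ outputs in hidden lines.

A stretch of the stated size has $O(m/\Delta)$ heavy lines. It has $O(\sqrt M)$ seen lines, because $\sqrt{p_Ip_Fm}/\min\{p_I,p_F\}\le\sqrt M$. Any remaining irregular output lies where a heavy line meets a heavy or seen line. There are $O\big((m/\Delta)(m/\Delta+\sqrt M)\big)=o(m)$ such places. ∎

*Proof of Theorem 2.3.* By averaging, fix a program that is correct on at least half of all inputs, and take the run from Lemma 3.2. Cut it into stretches with $\lceil71\kappa m\rceil$ stores each, and discard the remainder. A stretch that loads fewer than $\eta c_I\sqrt{p_Ip_Fm}$ bits sees at most $\sqrt{mp_F/p_I}$ rows and $\sqrt{mp_I/p_F}$ columns. It would have at most $m$ regular outputs, contradicting the lemma. Hence

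$$X=\Omega\Big(\frac{|O|}m\,c_I\sqrt{p_Ip_Fm}\Big)=\Omega(X_0(p)).\qquad∎$$

To obtain the sharp constant, fix a small $\varepsilon>0$. Constants may now depend on $\varepsilon$ unless we say otherwise. Consider an oblivious program that is correct on at least half of all inputs and has $X\le X_0(q)$.

Cut the program greedily into *segments*. Each segment stores at most $\varepsilon m$ outputs and loads at most

$$\varepsilon mX_0(q)/|O|=\Theta(c_I\sqrt{p_Ip_Fm})$$

bits. Every segment but the last uses at least half of one of these allowances, so there are at most $4|O|/(\varepsilon m)+1$ segments. Collect them into *epochs* of $R=\lceil\varepsilon^{-2}\rceil$ consecutive segments. There are at most $5\varepsilon|O|/m$ epochs. Regularity will always refer to an epoch. It does not depend on the input, since the program is oblivious.

Number the segments of an epoch $1,\dots,R$, and let $c$ be a regular output stored in segment $t_c$. The *date* of an update of $c$ is the last segment $t\le t_c$ that loads both of its operands, or $0$ if there is none. For $0\le t<t_c$, we say $c$ is *live at time $t$* if at least $\varepsilon K$ of its updates have date at most $t$.

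**Lemma 3.3.** *If at most $(1+\varepsilon)m$ outputs are live at each time of each epoch, then $X\ge(1-O(\varepsilon))X_0(q)$. The implied constant depends only on $\kappa$.*

*Proof.* In each epoch, discard the outputs that are irregular or live at time $0$. By Lemma 3.2, this discards at most $5(69\kappa+2)\varepsilon|O|$ outputs in total.

For each remaining output $c$, let $t^*\ge1$ be least such that at least $\varepsilon K$ of its updates have date at most $t^*$. More than $(1-\varepsilon)K$ of its updates have date at least $t^*$. Charge each of these to the segment given by its date. In all, we charge $(1-O(\varepsilon))G$ updates.

If an update is charged to segment $t$, then that segment loads both of its operands. Its output is either live at time $t$ or stored in segment $t$, so at most $(1+2\varepsilon)m$ outputs are involved. Suppose the segment loads $n_I$ Input entries and $n_F$ Filter entries. By (2), the number of updates charged to it is at most

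$$\sqrt{\kappa n_In_F(1+2\varepsilon)m}\le\frac{p_In_I+p_Fn_F}2\sqrt{\frac{\kappa(1+2\varepsilon)m}{p_Ip_F}}.$$

Summing over all segments gives $(1-O(\varepsilon))G\le\sqrt{1+2\varepsilon}\;GX/X_0(q)$. ∎

It remains to bound the set $\mathcal L$ of outputs that are live at a fixed time $t$ of a fixed epoch. As in the oblivious lower bounds of Alon and Maass [2], we classify entries by when they are read. The *pattern* of an entry is the set of segments of the epoch that load it.

Put $\gamma_0=\varepsilon4^{-R}$. For each $c\in\mathcal L$, the pigeonhole principle gives a tap and patterns $P,Q$ with two properties.

- No segment in $(t,t_c]$ belongs to both $P$ and $Q$.
- In at least $\gamma_0c_I$ channels, the update of $c$ at this tap has an Input operand of pattern $P$ and a Filter operand of pattern $Q$.

Fix such a choice. Call the channels in the second property *good for $c$*, and call $(t_c,\text{tap},P,Q)$ the *type* of $c$. There are at most $H=Rw_Fh_F4^R$ types. Put $D=\lceil48RH/\varepsilon\rceil$.

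A *bundling* is a partition of the channels into *bundles*, together with a partition of the bundles into $D$ *groups*. It defines a random input as follows. Two entries of an array share one uniform variable if they differ only in their channel, their channels lie in the same bundle, and they have the same pattern. Different variables are independent. Let $a_{cb}$ be the number of channels in bundle $b$ that are good for $c$.

In this section every bundle will be a single channel, so the input is uniform. Larger bundles are needed in Section 4.

**Lemma 3.4.** *Suppose the program is correct with probability at least $\frac12$ on the random input of some bundling. Suppose also that $(a_{cb})_{b\in g}$ is $(n,\ell,\gamma)$-spread for every $c\in\mathcal L$ and every group $g$, where $\gamma$ is constant, $n,\ell\le K$ and $\Delta p=o(n)$. Then*

$$|\mathcal L|\,\big(p_I+p_F+\log(\ell\sqrt n)-O(1)\big)\le(1+\varepsilon/2)M+1.$$

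*Proof.* There are $2^M$ states. So there is a state from which the program, restarted at segment $t+1$, stores all of $\mathcal L$ correctly with probability at least $2^{-M-1}$. Let $\hat Z_c$ be the values stored by this restarted program, and let $Z_c$ be the true values.

Partition $\mathcal L$ by type into classes $\mathcal C_1,\mathcal C_2,\dots$, in nondecreasing order of $t_c$. Let $E_i$ be the event that the first $i$ classes are stored correctly, so that $\Pr[E_i]\ge2^{-M-1}$. With $\rho$ as in Lemma 2.6, we claim that

$$\Pr[E_i]\le2^{24RM/D}\rho^{|\mathcal C_i|}\Pr[E_{i-1}].\tag{7}$$

Multiplying over the at most $H$ classes gives $2^{-M-1}\le2^{\varepsilon M/2}\rho^{|\mathcal L|}$, which is the lemma.

To prove (7), write $\mathcal C=\mathcal C_i$, with type $(t',\text{tap},P,Q)$. Let $S$ be the union of the earlier classes, and define

$$\Psi(\theta)=\mathbb E\big[\mathbf 1_{E_{i-1}}\,e(\theta\cdot(Z_{\mathcal C}-\hat Z_{\mathcal C}))\big].$$

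Then $\Pr[E_i]=\int\Psi$ and $|\Psi|\le\Pr[E_{i-1}]$. We need a second bound on $\Psi$.

Let $x$ consist of the Input variables of pattern $P$. Let $y$ consist of the Filter variables of pattern $Q$ at the chosen tap. Fix all other variables. The *transcript* lists the states at the ends of segments $t+1,\dots,t'$ and the values stored in those segments. It has at most $RM+R\varepsilon m(p+3)\le4RM$ bits, and it determines $\hat Z_S$ and $\hat Z_{\mathcal C}$. None of these segments loads from both $x$ and $y$. Hence the indicator of any given transcript is a function of $x$ times a function of $y$.

For each $c=(r,j)\in S\cup\mathcal C$, the value $Z_c$ is the sum of a function of $x$, a function of $y$, and a bilinear form

$$Y_c(x,y)=\sum_ba'_{cb}\,x_{rb}\,y_{jb}.$$

Here $x_{rb}$ and $y_{jb}$ are the variables of bundle $b$, with patterns $P$ and $Q$, that row $r$ and column $j$ use at the chosen tap. We add dummy variables where none exist. Distinct lines use distinct variables. The coefficient $a'_{cb}$ counts the channels of $b$ in which both patterns occur, so $\sum_ba'_{cb}\le K$, and $a'_{cb}=a_{cb}$ for $c\in\mathcal C$.

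On each transcript, write $\mathbf 1_{E_{i-1}}=\int e(\theta'\cdot(Z_S-\hat Z_S))\,d\theta'$ and apply Lemma 2.4(a). The forms $Y_c$ do not depend on the fixed variables. Summing over transcripts therefore gives

$$|\Psi(\theta)|\le2^{4RM}\sup_{\theta'}\Big(\mathbb E\,e\big(\theta\cdot Y_{\mathcal C}(u,v)+\theta'\cdot Y_S(u,v)\big)\Big)^{1/4}.$$

Write $Y(u,v)=\sum_gY^g$, where $Y^g$ collects the bundles of group $g$. These parts are independent, so the expectation is a product over groups. By Lemma 2.4(b), the factor for $g$ lies between $0$ and

$$\psi_g(\theta)=\mathbb E[e(\theta\cdot Y^g_{\mathcal C})\mid Y_S^g=0]$$

for every $\theta'$. Thus $|\Psi|\le2^{4RM}\prod_g\psi_g^{1/4}$.

Take the geometric mean of our two bounds on $|\Psi|$, with weight $4/D$ on the second. Since $2^{4RM}/\Pr[E_{i-1}]\le2^{6RM}$,

$$|\Psi|\le\Pr[E_{i-1}]\,2^{24RM/D}\prod_g\psi_g^{1/D}\le\Pr[E_{i-1}]\,2^{24RM/D}\,\frac1D\sum_g\psi_g.$$

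Live outputs are regular, so each line contains at most $\Delta$ of them. Lemma 2.6 gives $\int\psi_g=\Pr[Y^g_{\mathcal C}=0\mid Y^g_S=0]\le\rho^{|\mathcal C|}$. Integrating proves (7). ∎

*Proof of the lower bound in Theorem 2.1.* Take $q=p_R$. By averaging, fix an oblivious program that is correct on at least half of all inputs. We may assume $X\le X_0(p_R)$.

For a given epoch and time, make each channel its own bundle and assign the channels to groups independently at random. By the Chernoff bound and a union bound, some assignment gives every group at least $n=\gamma_0c_I/(2D)$ good channels for every live output. The coefficient vectors are then $(n,1,1)$-spread, and the input is uniform. Lemma 3.4 gives

$$|\mathcal L|\,(p_R-O(1))\le(1+\varepsilon/2)M+1,$$

so $|\mathcal L|\le(1+\varepsilon)m$. Apply Lemma 3.3. Since $\varepsilon$ was arbitrary, the bound follows. ∎

### 3.2 Attainability

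Both of our algorithms use the same output-stationary blocking. For $q\in\{p_R,p_D\}$ and $m=M/q$, put

$$m'=(1-p^{-1/4})m,\qquad b_w=\Big\lfloor\Big(\frac{\kappa m'p_F}{p_I}\Big)^{1/4}\Big\rfloor,\qquad b_c=\Big\lfloor\Big(\frac{m'p_I}{\kappa p_F}\Big)^{1/2}\Big\rfloor.$$

A tile consists of $b_w\times b_w$ positions of one image and $b_c$ columns, so it has at most $m'$ outputs. Both $b_w^2$ and $b_c$ tend to infinity and are $O(\sqrt M)$. By (1), there are $(1+o(1))|O|/m$ tiles.

Let $Z^k$ be the contribution of channel $k$ to a tile. Its entries have absolute value at most $A=w_Fh_F2^{p_I+p_F}$. It is determined by at most

$$L=p_I(\sigma_wb_w+w_F)(\sigma_hb_w+h_F)+p_Fw_Fh_Fb_c=(2+o(1))\,w_Fh_F\sqrt{p_Ip_Fm/\kappa}$$

bits. A *sweep* loads these bits into a buffer, one channel at a time. The buffer takes $L=O(\sqrt{pM})=o(M/\sqrt p)$ bits. One sweep for every tile costs

$$(1+o(1))\frac{|O|}m\,c_IL=(1+o(1))X_0(q).\tag{8}$$

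The stores cost $O(p|O|)=o(X_0(q))$. It is therefore enough to run a sweep with $q+O(\log p)$ bits per output and $O(M/\sqrt p)$ further bits, since these fit in $M$.

A sum of $K$ terms can be of order $K$ times one term. We subtract a sampled estimate of the sum, of the kind used in approximate matrix multiplication [9], which leaves a remainder of order roughly $\sqrt K$. The estimate is cheap to recompute, so it need not be kept.

*Proof of the upper bound in Theorem 2.1.* Take $q=p_R$ and $s=\lceil p\rceil$. Divide the channels into consecutive blocks of $s$, padding the last block with zero channels. Form a sample $\mathcal S$ by choosing one channel from each block, uniformly and independently. Process each tile in two stages.

1. In one sweep, accumulate $W=\sum_k\big(1-s\,\mathbf 1[k\in\mathcal S]\big)Z^k$.
2. Split the tile into $\lceil\sqrt s\rceil$ nearly equal parts. For each part in turn, reload the sampled channels, compute $s\sum_{k\in\mathcal S}Z^k$ on that part at full width, add $W$, and store the result.

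The result is exact unless the first stage overflows.

Fix any input. The contributions of the blocks to an entry of $W$ are independent and have mean zero. These contributions, and all partial sums within a block, have absolute value at most $2sA$. Apply Hoeffding's inequality with a union bound over all outputs and all prefixes of blocks. With probability at least $1-1/G$, every running value in every tile is

$$O\big(A\sqrt{s\,c_I\log G}\big).$$

Since $\log G=O(p)$, accumulators of $p_R+O(\log p)$ bits suffice.

The second stage needs $O(pm/\sqrt s)=O(M/\sqrt p)$ further bits. Its loads are a fraction $O(1/\sqrt s)$ of a sweep. By (8), the total cost is $(1+o(1))X_0(p_R)$. The access order depends only on $\mathcal S$, so the algorithm is oblivious. ∎

## 4 Deterministic Communication Bounds

### 4.1 Derivation of New Bounds

A deterministic algorithm must also be correct on inputs chosen with knowledge of its access order. We exploit this by repeating values across channels that it reads in the same segments.

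Repeating each value about $\ell$ times leaves about $n=K/\ell$ independent terms, and spreads their sum over a range proportional to $\ell\sqrt n=K/\sqrt n$. Lemma 3.4 allows $n$ to be nearly as small as $\sqrt M$, which explains the term $\frac14\log M$. We use bundles of all dyadic sizes up to $\ell$ so that the low-order bits of the sum stay unpredictable.

**Lemma 4.1.** *For every epoch and time there is a bundling in which $(a_{cb})_{b\in g}$ is $(n,\ell,\gamma_0/32)$-spread for every live output $c$ and every group $g$. Here $n,\ell\le K$, $\Delta p=o(n)$, and*

$$\log(\ell\sqrt n)\ge\log K-\tfrac14\log M-O(\log p).$$

*Proof.* Let $n_0=\lceil\zeta^2p\sqrt M\rceil=o(c_I)$ and $n=\gamma_0n_0/8$. Let $\ell$ be the largest power of two with $2D\ell n_0\le c_I$. Then $\Delta p=o(n)$ and $\ell\sqrt n=\Theta(K/\sqrt{n_0})$. Since $\zeta\le p$, the displayed estimate holds.

Divide the channels into $n_0$ blocks whose sizes differ by at most one. Each block has between $2D\ell$ and $2c_I/n_0$ channels. Shuffle the blocks independently. From each block, cut off one bundle of each size $1,2,4,\dots,\ell$ for each of the $D$ groups. This uses $D(2\ell-1)$ channels per block. The remaining channels become singleton bundles in the first group.

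Fix a live output $c$, a group $g$ and a size $2^i\le\ell$. Consider the $n_0$ bundles $b$ cut off for this group and size, one from each block. The numbers $a_{cb}/2^i\in[0,1]$ are independent. The mean of each is the fraction of its block that is good for $c$, so the means sum to at least $\gamma_0n_0/2$. By Hoeffding's inequality,

$$\sum_ba_{cb}/2^i\ge\gamma_0n_0/4\tag{9}$$

except with probability $\exp(-\gamma_0^2n_0/8)$. Since $\log G=o(n_0)$, some shuffle satisfies (9) for all $c,g,i$ at once. In each case, at least $n$ of the bundles then have $\gamma_02^i/8\le a_{cb}\le2^i$.

Given $|\theta|\le\frac12$, take the largest $2^i\le\ell$ with $2^i|\theta|\le\frac12$. Then $2^i|\theta|\ge\frac14\min\{1,\ell|\theta|\}$. For each of the bundles just found at this size,

$$\|a_{cb}\theta\|=a_{cb}|\theta|\ge\frac{\gamma_0}{32}\min\{1,\ell|\theta|\}.\qquad∎$$

*Proof of the lower bound in Theorem 2.2.* Take $q=p_D$, and assume $X\le X_0(p_D)$. The program is correct on all inputs, so Lemma 3.4 applies to the bundling of Lemma 4.1 at every time of every epoch. It gives

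$$|\mathcal L|\,(p_D-O(\log p))\le(1+\varepsilon/2)M+1.$$

Hence $|\mathcal L|\le(1+\varepsilon)m$. Apply Lemma 3.3. Since $\varepsilon$ was arbitrary, the bound follows. ∎

### 4.2 Attainability

Each output in a tile can need all $p$ bits, but the outputs cannot vary independently. We count the possible tiles using Maurey's empirical method [15].

*Proof of the upper bound in Theorem 2.2.* Use the blocking of Section 3.2 with $q=p_D$. Consider a tile with $d\le m'$ outputs, and let $\mathcal Z\subset\mathbb Z^d$ be the set of values of $Z=\sum_kZ^k$ over all inputs. Zero is an allowed entry, so $\mathcal Z$ also contains every partial sum of a sweep.

Let $J=\lceil m/L\rceil$, and note that $J=\Omega(\sqrt M/p^{3/2})$. Fix an input and choose channels $k_1,\dots,k_J$ independently and uniformly. Each coordinate of

$$\tilde Z=\frac{c_I}J\sum_{i=1}^JZ^{k_i}$$

is an unbiased estimate of the corresponding coordinate of $Z$. Its standard deviation is at most $\tau=c_IA/\sqrt J=2^p/\sqrt J$, and $\tau\ge1$ by (1). So some choice of channels gives $\|Z-\tilde Z\|_1\le d\tau$.

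Over all inputs and all choices, $\tilde Z$ takes at most $2^{JL}$ values. An $\ell_1$ ball of radius $d\tau$ in $\mathbb R^d$ contains $(O(\tau))^d$ integer points. Since $JL\le m+L$,

$$\log|\mathcal Z|\le JL+d\big(p-\tfrac12\log J+O(1)\big)\le L+m'\big(p_D+O(\log p)\big).$$

The program keeps the index of the current partial sum in a fixed enumeration of $\mathcal Z$, together with the $L$-bit buffer. These fit in $M$ bits. After loading channel $k$, it replaces the index by that of the next partial sum. After the last channel, it decodes and stores the outputs. By (8), the cost is $(1+o(1))X_0(p_D)$. ∎

Updating the index relies on the unrestricted computation allowed within a step, including temporary storage that the model does not count. We do not claim an efficient implementation.

## 5 Conclusion

We have determined what an exact accumulator costs in a large convolution layer with a fixed filter shape, for oblivious algorithms that do not spill. The small filter bound of [6] gives the optimal communication, with its constant, once the output precision is set to $p_R$ for randomized algorithms or $p_D$ for deterministic ones. For fixed input and filter precisions, randomization saves a factor $\sqrt2$ over full-width blocking. These results are asymptotic. The $O(\log p)$ extra bits in our accumulators are significant at present layer sizes, and we make no claim about measured performance.

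Several questions remain open. We do not know the leading constant for adaptive access orders, or for programs that may load single bits of an entry. We also do not know whether the deterministic bound can be attained with an efficient encoding. Our lower bounds require exact outputs, and it would be useful to know how much is saved when the finished sums are rounded, as they are on GEMMINI. Finally, the same question can be asked of the large filter bound in [6].

## References

[1] K. Abrahamson. Time-space tradeoffs for algebraic problems on general sequential machines. *J. Comput. System Sci.* 43, 1991.

[2] N. Alon and W. Maass. Meanders and their applications in lower bounds arguments. *J. Comput. System Sci.* 37, 1988.

[3] P. Beame, N. Kornerup, and M. Whitmeyer. Quantum time-space tradeoffs for matrix problems. arXiv:2401.05321.

[4] A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.* 11, 1982.

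[5] E. Carson et al. Write-avoiding algorithms. *IPDPS*, 2016.

[6] A. Chen, J. Demmel, G. Dinh, M. Haberle, and O. Holtz. Communication bounds for convolutional neural networks. *PASC*, 2022. arXiv:2204.08279.

[7] I. Colbert, A. Pappalardo, and J. Petri-Koenig. A2Q: Accumulator-aware quantization with guaranteed overflow avoidance. arXiv:2308.13504.

[8] J. Demmel and G. Dinh. Communication-optimal convolutional neural nets. arXiv:1802.06905.

[9] P. Drineas, R. Kannan, and M. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. *SIAM J. Comput.* 36, 2006.

[10] H. Genc et al. Gemmini: Enabling systematic deep-learning architecture evaluation via full-stack integration. *DAC*, 2021.

[11] J. Ginibre. General formulation of Griffiths' inequalities. *Comm. Math. Phys.* 16, 1970.

[12] S. Lovett. The analytic rank of tensors and its applications. *Discrete Analysis*, 2019.

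[13] R. Ni et al. WrapNet: Neural net inference with ultra-low-precision arithmetic. *ICLR*, 2021.

[14] A. Olivry et al. IOOpt: Automatic derivation of I/O complexity bounds for affine programs. *PLDI*, 2021.

[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[16] A. Rao and A. Yehudayoff. Anti-concentration in most directions. arXiv:1811.06510.

[17] O. Regev and N. Stephens-Davidowitz. An inequality for Gaussians on lattices. *SIAM J. Discrete Math.* 31, 2017.

[18] T. M. Smith, B. Lowery, J. Langou, and R. A. van de Geijn. A tight I/O lower bound for matrix multiplication. arXiv:1702.02017.
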